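\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\title{Poisson statistics at the rank boundary of Kalman error covariance
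matrices for a complex Gaussian propagator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for a linear, discrete, autonomous, perfect-model system whose
propagator is a $d\times d$ complex Ginibre matrix with limiting spectral radius
greater than one, the smallest non-zero eigenvalues of the steady state Kalman
error covariances converge, after rescaling, to a Poisson process as
$d\to\infty$. Their scale is an explicit constant times $d^{-3/2}$, divided by
the mean observation precision. This holds for every non-zero, non-random, time
invariant observation operator, including a single scalar observation. For times
of order $d$, and under polynomial bounds on the prior, we also find the limiting
law of the numerical rank. At such times no non-random threshold recovers the
number of unstable modes with probability tending to one.
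\end{abstract}

\section{Introduction}

Data assimilation for unstable dynamics relies on the fact that the estimation
error occupies only a part of the state space. When the model is perfect, the
dynamics removes the error in the stable directions and the observations are
needed only for the others. This is the principle of assimilation in the unstable
subspace \cite{TP}.

For the Kalman filter the principle was proved by Gurumoorthy, Grudzien, Apte,
Carrassi and Jones \cite{GGACJ}. Suppose that $d_0$ of the $d$ Lyapunov exponents
are non-negative. They show that for each $\epsilon>0$ the forecast and analysis
covariances $\Sigma_n$ and $\Delta_n$ have, after some time $n_1$, at least
$d-d_0$ eigenvalues below $\epsilon$. Their illustrations use randomly drawn
propagators, both time-varying and autonomous, and the rank is read off by
counting. Bocquet et al.\ \cite{BGACGJ} then obtained rates of decay and the
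asymptotic form of the covariance. Both works keep the dimension fixed.

Such a count is correct only if $\epsilon$ falls between the collapsing
eigenvalues and the surviving ones. For a large random system, how small are the
smallest survivors, and how long must the filter run before the two groups can be
told apart? We answer these questions for $A=\sigma d^{-1/2}G$, where $\sigma>1$
is fixed and $G$ has independent standard complex Gaussian entries.

Let $\bar\omega=d^{-1}\tr(H^*Q^{-1}H)>0$ be the mean precision of a non-random,
time invariant observation process. In Corollary~\ref{cor:steady} we show that
the smallest non-zero eigenvalues of the steady state covariances, multiplied by
\begin{equation}\label{eq:intro}
 c_*\,\bar\omega\,d_0\sqrt{d-d_0},
\end{equation}
converge to the points of a Poisson process of unit rate. The constant $c_*$ is
determined by a linear differential equation and is numerically about $1.06$.
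Nothing about the observations matters except $\bar\omega$. This is a case of
Theorem~\ref{thm:main}, in which time and dimension grow together, with $n$ at
least of order $d$ and a prior obeying \eqref{eq:prior}. There the error in the
count converges to a difference of two independent Poisson variables, one for
unstable modes that look collapsed and one for stable modes that have not yet
collapsed. Corollary~\ref{cor:threshold} concludes that, in this range of times,
a reliable threshold exists exactly when $n/d\to\infty$.

The order $d^{3/2}$ of \eqref{eq:intro} has a geometric origin. The eigenvalues
of $A$ nearest to the unit circle lie at a distance of order $1/d$ from it. A
fully observed normal matrix with the same spectrum would therefore give
variances of order $1/d$. Non-normality divides each of these by a squared
eigenvalue condition number. For a Ginibre matrix this number is of order $d$
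\cite{CM,BD,Fy}, and its logarithm is a sum over the surrounding eigenvalues. The
filter, however, sees only the restriction of $A$ to its unstable subspace. At
every scale this removes half of the neighbours of an eigenvalue on the unit
circle, and $d$ becomes $\sqrt d$.

The closest results known to us concern random systems whose modes all lie on one
side of neutrality. For a solvable white noise propagator the information
integral has an inverse Wishart law \cite{RV}; its extreme eigenvalues repel and
are described by the Bessel process \cite{GBL}. Empirical spectra for independent
propagators in discrete time are studied in \cite{KS}. Feng \cite{Feng} counts
the large eigenvalues of the stationary covariance of a stable autonomous random
system near instability. In our problem the stability boundary cuts through the
bulk of the spectrum, and we know of no earlier determination of the scale or the
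law of the smallest variances. Several of our tools come from the study of
eigenvector overlaps. The Schur recursion and the tridiagonal determinant are due
to Chalker and Mehlig \cite{CM} (see also \cite{WS}). The product of independent
factors, the law of the angle between two eigenvectors, and the use of commuting
$2\times2$ matrices for second moments follow Bourgade and Dubach \cite{BD}.

Section~\ref{sec:not} fixes the notation. Sections~\ref{sec:setup} and
\ref{sec:gin} give the assumptions and the facts that we quote. The nearly
neutral modes are described in Section~\ref{sec:neutral}, and the other unstable
modes are shown to be negligible in Section~\ref{sec:rest}.
Section~\ref{sec:rank} returns to the filter and proves the main theorem, and
Section~\ref{sec:disc} discusses its scope. The constant $c_*$ is derived in
Appendix~\ref{sec:app}.

\section{Notations}\label{sec:not}

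The adjoint of $Z$ is $Z^*$, its operator norm is $\|Z\|$ and its Frobenius norm
is $\|Z\|_F$. The eigenvalues of a Hermitian matrix are
$\lambda_1(Z)\ge\dots\ge\lambda_d(Z)$. Limits are taken as $d\to\infty$ unless
stated otherwise. We write $\Rightarrow$ for convergence in law and $o_P(1)$ for
a quantity tending to zero in probability. An event holds \emph{with high
probability} if its probability tends to one. The positive constants $c,C$ do not
depend on $d$. Integrals over subsets of the plane are with respect to area, and
$e_1,e_2,\dots$ are independent exponential variables of mean one.

\begin{mydef}[$\epsilon$-eigenspace \cite{GGACJ}]
For $Z\ge0$, the space $\cE^\epsilon(Z)$ is the span of the eigenvectors of $Z$
with eigenvalue less than $\epsilon$.
\end{mydef}

\begin{mydef}[The constant $c_*$]\label{def:c}
Let $\Phi$ be the standard normal distribution function and let $\psi$ solve
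\[
 \psi''(y)+y\psi'(y)=\Phi(y)\psi(y),\qquad \lim_{y\to-\infty}\psi(y)/\Phi(y)=1 .
\]
Set $c_*=\lim_{y\to+\infty}\psi(y)/y$.
\end{mydef}

\begin{mydef}[Half-plane overlap]\label{def:xi}
Let $\{\zeta_j\}$ be the determinantal process in the plane with kernel
$\pi^{-1}(e^{z\bar z'}-1)e^{-(|z|^2+|z'|^2)/2}$, independent of the $e_j$. Set
\[
 \Xi_K=\frac1K\prod_{\operatorname{Re}\zeta_j>0,\ |\zeta_j|\le K}
 \Bigl(1+\frac{e_j}{|\zeta_j|^2}\Bigr),\qquad
 \Xi_\infty=\lim_{K\to\infty}\Xi_K,\qquad \Xi=\Xi_\infty/\EE\Xi_\infty ,
\]
where the limit is in probability.
\end{mydef}

Lemmas~\ref{lem:mean} and \ref{lem:palm} show that these limits exist and that
$c_*$, $\Xi_\infty$ and $\EE\Xi_\infty$ are positive and finite.

\section{Autonomous systems with a Gaussian propagator}

\subsection{Set up and assumptions}\label{sec:setup}

We consider the perfect-model system in $\mathbb C^d$
\begin{equation}\label{eq:sys}
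 \bx_{n+1}=A\bx_n,\qquad \mathbf y_{n+1}=H\bx_{n+1}+\mathbf q_{n+1},\qquad
 A=\sigma d^{-1/2}G .
\end{equation}
Here $\sigma>1$ is fixed, and the entries of $G$ are independent circular complex
Gaussians with $\EE|G_{ij}|^2=1$. The matrix $G$ is drawn once and is known to the
filter; probabilities refer to this draw. The observation noise is white and
circular Gaussian with covariance $Q>0$. The matrices $H\ne0$ and $Q$ are
non-random and may depend on $d$ in any way. Put
\[
 \Omega=H^*Q^{-1}H,\qquad \bar\omega=d^{-1}\tr\Omega .
\]
The number $d_0$ of non-negative Lyapunov exponents is the number of eigenvalues
of $A$ of modulus at least one. By the circular law, $d_0/d\to1-\sigma^{-2}$ in
probability.

The Kalman equations $\Sigma_n=A\Delta_{n-1}A^*$ and
$\Delta_n^{-1}=\Sigma_n^{-1}+\Omega$ give
\begin{equation}\label{eq:J}
 J(\bx)\equiv\bx^*\Sigma_n^{-1}\bx
 =\sum_{l=1}^{n-1}\|\Omega^{1/2}A^{-l}\bx\|^2+\|\Delta_0^{-1/2}A^{-n}\bx\|^2 .
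\end{equation}
We assume that the non-random prior and the time $n=n(d)$ satisfy, for some fixed
$C_0$,
\begin{equation}\label{eq:prior}
 d^{-1/2}I\le\bar\omega\Delta_0\le d^{C_0}I,\qquad \liminf n/d>0 .
\end{equation}
Thresholds will be measured in units of
\begin{equation}\label{eq:scale}
 \epsilon_d=\frac{\sigma^3}{c_*(\sigma^2-1)\,\bar\omega\,d^{3/2}},
\end{equation}
which is the reciprocal of \eqref{eq:intro} up to a factor $1+o_P(1)$.

Two reductions are in force in all the proofs. First, scaling $\Omega$ and
$\Delta_0^{-1}$ together, we take $\bar\omega=1$. Second, the law of $G$ is
invariant under unitary conjugation, so we may replace $\Omega,\Delta_0$ by
$U^*\Omega U,U^*\Delta_0U$, where $U$ is Haar distributed and independent of $G$.
For a fixed unit vector $\bu$, the variable $\omega^{(d)}=\bu^*\Omega\bu$ is then a
convex combination of variables distributed as $d|U_{11}|^2$, whose density is at
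most one. By Jensen's inequality,
\begin{equation}\label{eq:omega}
 \EE\Omega=I,\qquad \EE(\omega^{(d)})^2\le2,\qquad \EE(\omega^{(d)})^{-1/2}\le2 .
\end{equation}
Invariance gives
$\EE\Omega_{ab}\Omega_{a'b'}=c_1\delta_{ab}\delta_{a'b'}+c_2\delta_{ab'}\delta_{ba'}$
with $c_1,c_2\ge0$ and $c_1+c_2\le2$. Hence for fixed $M$
\begin{equation}\label{eq:haar}
 \EE\tr(\Omega M\Omega M^*)\le2\bigl(\|M\|_F^2+|\tr M|^2\bigr).
\end{equation}

It is convenient to work with the eigenvalues $z_i$ of $G$. Put
\[
 r=\sqrt d/\sigma,\qquad \ell=r^{-0.9},\qquad \kappa=c_*(\sigma^2-1),\qquad
 t_i=|z_i|^2-r^2 ,
\]
so that $A=G/r$ and $\epsilon_d=1/(\kappa r^3)$. Let $\cC$ be the circle $|w|=r$
and $\cA$ the annulus $\bigl||z|-r\bigr|\le\ell$. The indices of the eigenvalues
inside, in and outside $\cA$ form the sets $\cI_-$, $\cI_0$ and $\cI_+$. The modes
in $\cI_0$ are \emph{nearly neutral}, and those in $\cI_0\cup\cI_+$ are
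\emph{retained}.

\begin{mydef}
Let $V$ be the span of the retained eigenvectors and $T=G|_V$. For a retained
mode, let $\bu_i$ be a unit eigenvector, and let $\bv_i\in V$ be the eigenvector of
$T^*$ with $\bv_i^*\bu_i=1$. Set
\[
 O_i=\|\bv_i\|^2,\qquad \omega_i=\bu_i^*\Omega\bu_i,\qquad
 W_i=\frac{\omega_iO_i}{\kappa r}.
\]
\end{mydef}

Thus $O_i$ is the squared condition number of $z_i$ as an eigenvalue of $T$. The
spectral projection $P_i$ of $G$ restricts to $\bu_i\bv_i^*$ on $V$.

\subsection{The Ginibre ensemble}\label{sec:gin}

We use the following standard facts; see \cite[Chapters 4 and 6]{HKPV}, and
\cite{ST} for Palm measures.

\smallskip\noindent\textbf{(G1)}
Order the eigenvalues by any rule that depends only on the spectrum. Given the
spectrum, the entries above the diagonal in the corresponding Schur form of $G$
(with random phases for the basis) are independent standard complex Gaussians. We
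always put the retained eigenvalues first, so that $T$ is the leading block.

\smallskip\noindent\textbf{(G2)}
The eigenvalues are determinantal with the projection kernel
\[
 \KK(z,z')=\pi^{-1}e^{-(|z|^2+|z'|^2)/2}\sum_{j<d}(z\bar z')^j/j!
\]
and intensity $\rho(z)=\KK(z,z)$. The full series defines the kernel $\KK_\infty$ of
the infinite Ginibre process, with $|\KK_\infty(z,z')|=\pi^{-1}e^{-|z-z'|^2/2}$.
That process is invariant under rigid motions, and its squared moduli are
distributed as independent Gamma variables of shapes $1,2,\dots$ (Kostlan's
theorem). Since $\KK_\infty-\KK$ is positive semidefinite, the correlation
functions satisfy $\rho_p\le\rho_p^\infty\le\pi^{-p}$. For
$|z|,|z'|\le(1+\sigma)r/2$ a Poisson tail bound gives $\KK=\KK_\infty+O(e^{-cd})$.

\smallskip\noindent\textbf{(G3)}
Let $\PP^z$ be the reduced Palm law, that is, the law of the other eigenvalues
given one at $z$. It is determinantal with kernel
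$\KK(\cdot,\cdot)-\KK(\cdot,z)\KK(z,\cdot)/\rho(z)$. Its intensity $\rho^z$ obeys
$\rho^z\le\rho$ and $\int(\rho-\rho^z)=1$. For $z\in\cA$, (G2) gives
$\rho^z(z')=\rho_2(z,z')/\rho(z)\le C|z-z'|^2$. The process in
Definition~\ref{def:xi} is the reduced Palm version at $0$ of the infinite process.

\smallskip\noindent\textbf{(G4)}
For any of these processes, with intensity $\varrho$, and any $g\ge0$,
\[
 \EE\prod_j(1+g(z_j))\le\exp\int g\varrho,\qquad
 \Var\sum_jg(z_j)\le\int g^2\varrho .
\]
The first bound follows by expanding the product and applying Hadamard's
inequality.

\smallskip
In a Schur basis let $\bv$ be the left eigenvector of $T$ for $z_i$ with $v_i=1$.
Then $v_j=0$ for $j<i$, and $(z_i-z_j)\bar v_j=\sum_{a<j}\bar v_aT_{aj}$ for $j>i$.
By (G1),
\begin{equation}\label{eq:product}
 \|\bv\|^2=\prod_{i<j\le\dim V}\bigl(1+e_{ij}|z_i-z_j|^{-2}\bigr),
\end{equation}
where $e_{ij}$ is a standard exponential given the spectrum and the columns before
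the $j$th. Placing $z_i$ first, we see that given $z_i=z$ the variable $O_i$ has
the law under $\PP^z$ of
\[
 O=\prod_{|z_j|\ge r-\ell}\bigl(1+e_j|z_j-z|^{-2}\bigr).
\]
Given $G$, the variable $\omega_i$ has the law of $\omega^{(d)}$. Finally, in polar
coordinates with $t=|z|^2-r^2$, area divided by $\pi$ is $dt\,d\theta/2\pi$. So the
points $t_i$ have intensity at most one, and $\EE|\cI_0|\le4r^{0.1}$.

\subsection{Condition numbers of the nearly neutral modes}\label{sec:neutral}

For $z\in\cA$ and $K\ge1$ define
\[
 m_K(z)=\int_{|z'|\ge r-\ell,\ |z'-z|>K}|z'-z|^{-2}\rho(z') .
\]
For $1\le u\le r$, the part of the circle $|z'-z|=u$ in the retained region
subtends the angle $\pi+O(u/r+\ell/u)$. For $u\le cr$ we have
$\rho=\pi^{-1}+O(e^{-cd})$, and the region $u>cr$ contributes at most $d/(cr)^2$.
Therefore
\begin{equation}\label{eq:mK}
 m_K(z)=\log(r/K)+O(1),\qquad 1\le K\le6r .
\end{equation}
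A full angle would have doubled the logarithm. For fixed $K$, the function $m_K$
is radial and varies by $O(\ell)$ across $\cA$, so the same calculation gives
\begin{equation}\label{eq:mK2}
 m_K(z)=m_1(r)-\log K+o(1)\qquad\text{uniformly on }\cA .
\end{equation}

\begin{lemma}\label{lem:palm}
The limit $\Xi_\infty$ exists, is almost surely positive, and has finite mean.
Uniformly in $z\in\cA$,
\begin{equation}\label{eq:moments}
 \EE^z(O/r)^{3/2}\le C,\qquad \EE^z\bigl(\log^-(O/r)\bigr)^2\le C .
\end{equation}
If $O^K$ is the part of the product $O$ with $|z_j-z|\le K$, then
\begin{equation}\label{eq:local}
 \lim_{K\to\infty}\limsup_{d\to\infty}\sup_{z\in\cA}
 \EE^z\Bigl|\log\frac O{\kappa r}-\log\frac{O^K}{K\,\EE\Xi_\infty}\Bigr|^2=0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $f=|z'-z|^{-2}$. We have $0\le f-\EE\log(1+e_1f)\le f^2$ and
$\int_{|z'-z|>K}f^2\rho\le K^{-2}$. By (G3), the mean of $\log(O/O^K)$ is within
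$2K^{-2}$ of $m_K(z)$. By conditioning on the points and using (G4), its variance
is at most $2K^{-2}$. Hence
\begin{equation}\label{eq:far}
 \bigl\|\log(O/O^K)-m_K(z)\bigr\|_{L^2(\PP^z)}\le4/K .
\end{equation}
The same calculation for $\{\zeta_j\}$ gives
$\|\log\Xi_{K'}-\log\Xi_K\|_{L^2}\le4/K$ for $K'>K$, so $\log\Xi_K$ converges in
$L^2$. Since $O^1\ge1$, the second bound in \eqref{eq:moments} follows from
\eqref{eq:far} and \eqref{eq:mK} with $K=1$.

Next, $\EE(1+e_1f)^{3/2}\le(1+2f+2f^2)^{3/4}$. This is at most $1+\frac32f+Cf^2$
for $f\le1$ and at most $Cf^{3/2}$ for $f>1$. The singularity is integrable
against $\rho^z\le C/f$. So (G4) gives $\EE^zO^{3/2}\le\exp(\frac32m_1(z)+C)$,
which is the first bound.

Take any sequence $z\in\cA$. By (G2), the Palm process near $z$, translated and
rotated so that the outward normal points to the right, converges to
$\{\zeta_j\}$. Thus $O^K/K\Rightarrow\Xi_K$. By \eqref{eq:mK2} and \eqref{eq:far},
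$e^{-m_1(r)}O\Rightarrow\Xi_\infty$, and the means converge to a finite limit by
\eqref{eq:moments}. For $|z|=r-\ell$, Lemma~\ref{lem:mean} gives
$\EE^zO\sim\kappa r$. Hence $e^{m_1(r)}\sim\kappa r/\EE\Xi_\infty$, and
\eqref{eq:local} follows from \eqref{eq:mK2} and \eqref{eq:far}.
\end{proof}

\begin{lemma}\label{lem:poisson}
Suppose that $\omega^{(d)}\Rightarrow\omega$, and let $W=\omega\Xi$ with independent
factors. For each $L$, the pairs $(t_i,W_i)$ with $|t_i|\le L$ converge in law to a
Poisson process of unit rate on $[-L,L]$ with independent marks distributed as $W$.
\end{lemma}

\begin{proof}
Call the eigenvalues with $|t_i|\le L$ central. Their expected number is at most
$2L$. By (G2), the expected number of $p$-tuples of them containing two points
closer than $\sqrt r$ is $O(r^{-1/2})$, for each $p$.

Fix $K$, and let $\cZ_i$ be the set of those points $(z_j-z_i)\bar z_i/|z_i|$,
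$j\ne i$, of modulus at most $K$. Let $\cZ$ be the corresponding part of
$\{\zeta_j\}$. By inclusion--exclusion, a function $F$ with $|F|\le1$ can be written
as $F(t,\cZ)=\sum_{Y\subset\cZ}\tilde F(t,Y)$ with $|\tilde F(t,Y)|\le2^{|Y|}$. The
expected sum of $\prod_{a\le p}F(t_{i_a},\cZ_{i_a})$ over $\sqrt r$-separated
central $p$-tuples is thus a series of integrals of correlation functions. The
bound in (G2) dominates this series by $(2Le^{2K^2})^p$. By the kernel estimates in
(G2), each correlation function is, up to $o(1)$, the product of the infinite
Ginibre correlation functions of the $p$ clusters. The expectation therefore tends
to $(\int_{-L}^L\EE F(t,\cZ)\,dt)^p$. By the method of factorial moments, the pairs
$(t_i,\cZ_i)$ converge to a unit rate Poisson process marked by independent copies
of $\cZ$.

Now put the central eigenvalues first in the Schur form, with basis $\be_i$. They
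are bounded in number and $\sqrt r$-separated with probability close to one, and the
entries coupling them are standard Gaussians. Hence $\bu_i=\be_i+o_P(1)$ for a
suitable phase, and $O_i$ is $1+o_P(1)$ times the product \eqref{eq:product}. The
factors with central $j$ may be added or removed at the same cost. For each $i$ the
variables $(e_{ij})_j$ are independent exponentials given the spectrum. So
\eqref{eq:local}, summed over the central eigenvalues with the Palm formula, lets
us replace every $O_i/(\kappa r)$ by
\[
 \frac1{K\,\EE\Xi_\infty}\prod_{j\text{ retained},\ 0<|z_j-z_i|\le K}
 \bigl(1+e_{ij}|z_i-z_j|^{-2}\bigr).
\]
The relative error tends to zero in probability as $d\to\infty$ and then
$K\to\infty$. Each column $j$ now occurs for at most one $i$. Revealing the columns
in order shows that all the $e_{ij}$ that remain are independent. Thus the
$O_i/(\kappa r)$ become independent copies of $\Xi$, independent of the $t_i$.

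Finally, $\EE\Omega=I$ and the Cauchy--Schwarz inequality give
$\EE|\ba^*\Omega\ba-\bb^*\Omega\bb|\le2\|\ba-\bb\|$ for unit vectors. Hence
$\omega_i=\be_i^*\Omega\be_i+o_P(1)$. By Gram--Schmidt, a fixed number of
independent uniform unit vectors can be realized as $U(\be_i+o_P(1))$, with the
perturbations independent of $U$. The same inequality shows that, given $G$, the
central $\omega_i$ are within $o_P(1)$ of independent copies of $\omega^{(d)}$.
\end{proof}

We also need rough information about all the nearly neutral modes at once.

\begin{lemma}\label{lem:typical}
With high probability:
\begin{itemize}
\item[(a)] $|\cI_0|\le r^{0.2}$, and $|z_i-z_j|\ge1$ for distinct $i,j\in\cI_0$;
\item[(b)] $\omega_i\ge r^{-0.3}$ and $\omega_iO_i\le r^{1.08}$ for $i\in\cI_0$;
\item[(c)] the Gram matrix of $(\bv_i/\|\bv_i\|)_{i\in\cI_0}$ is within $r^{-0.1}$
of $I$ in norm;
\item[(d)] $\sum_{i=1}^d\|P_i\|\le d^2$.
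\end{itemize}
\end{lemma}

\begin{proof}
Place $z_i,z_j$ last among the retained eigenvalues. Then $\bv_i,\bv_j$ are
supported on the last two coordinates of $V$. The squared cosine of their angle is
$e_1/(e_1+|z_i-z_j|^2)$ in law, and its mean is at most $\min(1,|z_i-z_j|^{-2})$.
Moreover
\[
 \EE\sum_{i\ne j\in\cI_0}\min(1,|z_i-z_j|^{-2})\le Cr\ell^2=Cr^{-0.8}.
\]
With $\EE|\cI_0|\le4r^{0.1}$, Markov's inequality gives (a) and (c). By
\eqref{eq:omega} and \eqref{eq:moments}, the expected number of indices violating
(b) is at most $Cr^{0.1}(r^{-0.15}+r^{-0.12})$. Part (d) follows from the identity
$\EE\sum\|P_i\|^2=d(d+1)/2$, which is recalled in Appendix~\ref{sec:app}.
\end{proof}

\subsection{Information carried by the other unstable modes}\label{sec:rest}

The eigenvectors in $\cI_+$ are too numerous to be treated as orthogonal. We handle
them together through the resolvent $R(w)=(T-w)^{-1}$, extended by zero on
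$V^\perp$. In this subsection $j$ runs over the retained modes. For $w\in\cC$ put
\[
 \Theta(w)=\prod_j\max(1,|z_j-w|^{-2}),\qquad
 \delta(w)=\min\bigl(1,\min_j|z_j-w|\bigr).
\]

\begin{lemma}\label{lem:two}
There is an event $\cG$ of high probability, depending only on the spectrum, on
which the following holds. Every disc of radius $2$ centred on $\cC$ contains at
most $\log r$ retained eigenvalues, and for all $w_1,w_2\in\cC$ the matrix
$M=R(w_1)R(w_2)^*$ satisfies
\[
 \EE\bigl[\|M\|_F^2+|\tr M|^2\bigm|\text{spectrum}\bigr]
 \le Cr^{2.04}\,\frac{\Theta(w_1)\Theta(w_2)}{1+|w_1-w_2|^2}.
\]
\end{lemma}

\begin{proof}
Condition on the spectrum, and write
\begin{equation}\label{eq:block}
 T=\begin{pmatrix}z&\ba^*\\0&T'\end{pmatrix},\qquad
 R(w)=\begin{pmatrix}\beta&-\beta\ba^*R'(w)\\0&R'(w)\end{pmatrix},\qquad
 \beta=\frac1{z-w}.
\end{equation}
Primes refer to $T'$, and $\ba$ is a standard Gaussian vector independent of $T'$.
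Let $\beta_1,\beta_2$ be the values of $\beta$ at $w_1,w_2$, and put
$f_a=|\beta_a|^2$ and $D=|w_1-w_2|^2$. Then
\[
 M=\begin{pmatrix}\beta_1\bar\beta_2(1+\ba^*M'\ba)&-\beta_1\ba^*M'\\
 -\bar\beta_2M'\ba&M'\end{pmatrix}.
\]
Given $T'$, the variable $\ba^*M'\ba$ has mean $\tr M'$ and variance $\|M'\|_F^2$.
Also $|1+\beta_1\bar\beta_2|^2=(1+f_1)(1+f_2)-Df_1f_2$. So $X=\EE\|M\|_F^2$ and
$Y=\EE|1+\tr M|^2$ obey
\[
 \binom XY=\left[(1+f_1)(1+f_2)I+f_1f_2\begin{pmatrix}0&1\\1&-D\end{pmatrix}\right]
 \binom{X'}{Y'},
\]
starting from $(0,1)$ for the empty matrix. These transfer matrices commute. The
constant matrix has eigenvalues $\nu\in(0,1]$ and $-D-\nu$, with
$D+2\nu=\sqrt{D^2+4}$. Diagonalizing it gives
\[
 X=\frac{\Pi_+-\Pi_-}{\sqrt{D^2+4}},\qquad
 Y=\frac{\nu\Pi_++(D+\nu)\Pi_-}{\sqrt{D^2+4}},
\]
where, with one factor for each retained eigenvalue $z$,
\[
 \Pi_+=\prod\bigl[(1+f_1)(1+f_2)+\nu f_1f_2\bigr],\qquad
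 \Pi_-=\prod\bigl[|1+\beta_1\bar\beta_2|^2-\nu f_1f_2\bigr].
\]
The factors of $\Pi_+$ are at most $1+f_1+f_2+2f_1f_2$, and those of $\Pi_-$ are at
most $(1+|\beta_1\beta_2|)^2$ in modulus. Define
\[
 b_j(w)=\min(1,|z_j-w|^{-1}),\qquad
 B(w_1,w_2)=\sum_jb_j(w_1)b_j(w_2),\qquad B_3(w)=\sum_jb_j(w)^3 .
\]
We obtain
\begin{equation}\label{eq:Pi}
 \Pi_+\le\prod_{a=1,2}\Theta(w_a)e^{B(w_a,w_a)+B_3(w_a)},\qquad
 |\Pi_-|\le\Theta(w_1)\Theta(w_2)e^{2B(w_1,w_2)} .
\end{equation}

It remains to bound the two sums. Let $y=|w_1-w_2|$. The disc of radius $2(1+y)$
about $w_1$ contributes $O(1)$ to $\EE B(w_1,w_2)$, since at each of its points one
of the two factors is at most $3/(1+y)$. At distance $u>2(1+y)$ from $w_1$ the
summand is at most $u^{-2}+2yu^{-3}$. By \eqref{eq:mK},
$\EE B\le\log(r/(1+y))+C$. The summands of $B$ and $B_3$ are at most one, and
$\min(1,|z|^{-3})$ is integrable. Hence (G4) gives, for every $p>0$,
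\[
 \EE e^{pB(w_1,w_2)}\le C_p\Bigl(\frac r{1+y}\Bigr)^p,\qquad
 \EE e^{pB_3(w)}\le C_p .
\]
Both sums are $d$-Lipschitz in each argument. Take a union bound over a net of
$\cC$ with mesh $1/d$, with $p$ large. With high probability, and for all arguments,
\[
 e^{B(w_1,w_2)}\le\frac{r^{1.01}}{1+|w_1-w_2|},\qquad e^{B_3(w)}\le r^{0.01}.
\]
Call this event $\cG$. The bound on $B_3$ gives the first assertion. The second
follows from \eqref{eq:Pi} and $\EE|\tr M|^2\le2Y+2$.
\end{proof}

For $\bx\in\mathbb C^d$ write $\bx=\bx_-+\bx_0+\bx_+$ for the spectral
decomposition along $\cI_-,\cI_0,\cI_+$.

\begin{proposition}\label{prop:rest}
Uniformly over unit vectors $\bx\in V$,
\[
 \sum_{l\ge1}\|\Omega^{1/2}A^{-l}\bx_+\|^2=o_P(r^3).
\]
\end{proposition}

\begin{proof}
Let $S_i(w)=\bu_i\bv_i^*/(z_i-w)$. On $\cC$ we have
$R(w)\bx_+=\sum_{l\ge1}w^{l-1}T^{-l}\bx_+$. By Parseval's identity, the sum to be
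estimated is
\[
 \frac r{2\pi}\int_\cC\Bigl\|\Omega^{1/2}\Bigl(R(w)-\sum_{i\in\cI_0}S_i(w)\Bigr)
 \bx\Bigr\|^2|dw| .
\]
Let $\cC_i=\{w\in\cC:|w-z_i|\le\ell\}$ and $\cC'=\{w\in\cC:\delta(w)>\ell\}$. On the
event of Lemma~\ref{lem:typical}(a) these sets partition $\cC$, and
\[
 R-\sum_{i\in\cI_0}S_i=1_{\cC'}R+\sum_{i\in\cI_0}1_{\cC_i}(R-S_i)
 -\sum_{i\in\cI_0}1_{\cC\setminus\cC_i}S_i .
\]
We bound the contributions of the three terms in turn.

\smallskip\noindent\textbf{Term 1: away from the poles.}
Its contribution is at most $\|\Gamma\|$, where
$\Gamma=\frac r{2\pi}\int_{\cC'}R^*\Omega R\,|dw|$. By \eqref{eq:haar} and
Lemma~\ref{lem:two}, on $\cG$,
\[
 \EE[\tr\Gamma^2\mid\text{spectrum}]\le Cr^{4.04}\int_{\cC'}\int_{\cC'}
 \frac{\Theta(w)\Theta(w')}{1+|w-w'|^2}\,|dw|\,|dw'| .
\]
Use
$2\Theta(w)\Theta(w')\le\Theta(w)^2\delta(w)/\delta(w')+\Theta(w')^2\delta(w')/\delta(w)$.
On $\cG$, the integral of $1/\delta$ over the part of $\cC'$ in any unit arc is at
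most $C\log^2r$. So the double integral is at most
$C\log^2r\int_{\cC'}\Theta^2\delta\,|dw|$.

Fix $w$ and $u\in[\ell,1)$. On the event $\delta(w)>u$ we have
$\Theta(w)^2\le\prod(1+g(z_i))$, where the product is over all eigenvalues and
$g(z)=|z-w|^{-4}1_{\{u<|z-w|\le1\}}$. Comparison with the infinite process and
Kostlan's theorem give
\[
 \EE[\Theta(w)^2;\,\delta(w)>u]\le
 \prod_{p\ge0}\Bigl(1+\frac1{p!}\int_{u^2}^1y^{p-2}\,dy\Bigr)\le Cu^{-2}\log r .
\]
Summing over dyadic ranges of $\delta$, we get
$\EE[\Theta^2\delta;\,\delta>\ell]\le C\ell^{-1}\log r$. Altogether
$\EE[\tr\Gamma^2;\cG]\le Cr^{5.94}\log^3r$, so $\|\Gamma\|=o_P(r^3)$.

\smallskip\noindent\textbf{Term 2: the regular part near a pole.}
For $i\in\cI_0$ use \eqref{eq:block} with $z=z_i$, and put $R_i=R'(z_i)$. Then
$\bv_i^*=(1,-\ba^*R_i)$, and the resolvent identity gives
\[
 R(w)-S_i(w)=\begin{pmatrix}0&\ba^*R_iR'(w)\\0&R'(w)\end{pmatrix},\qquad
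 \|R(w)-S_i(w)\|_F^2\le O_i\|R'(w)\|_F^2 .
\]
Given the spectrum, \eqref{eq:block} shows that
$1+\EE\|R\|_F^2=(1+|\beta|^2)(1+\EE\|R'\|_F^2)$. By induction, $1+\|R_i\|_F^2$ and
$O_i$ have the same conditional mean. By \eqref{eq:moments}, the sum
$\sum_{i\in\cI_0}(O_i+\|R_i\|_F^2)$ has mean at most $Cr^{1.1}$, so it is at most
$r^{1.2}$ with high probability. Then $\ell\|R_i\|\le r^{-0.3}$, and hence
$\|R'(w)\|_F\le2\|R_i\|_F$ on $\cC_i$. Consequently
\[
 r\sum_{i\in\cI_0}\int_{\cC_i}\|R-S_i\|_F^2\,|dw|\le Cr\ell\,r^{2.4}=Cr^{2.5}.
\]
Since $\EE\Omega=I$, inserting $\Omega^{1/2}$ on the left does not change the mean
of this quantity given $G$. The contribution is $o_P(r^3)$.

\smallskip\noindent\textbf{Term 3: the tails of the poles.}
This term sends $\bx$ to $\sum_iF_i\,\bv_i^*\bx/\|\bv_i\|$, where
\[
 F_i(w)=1_{\cC\setminus\cC_i}(w)\,\frac{\sqrt{O_i}\,\Omega^{1/2}\bu_i}{z_i-w}.
\]
In $L^2(r|dw|)$, Lemma~\ref{lem:typical}(a,b) gives
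$\langle F_i,F_i\rangle\le Cr^{2.08}/\ell$ and
$|\langle F_i,F_j\rangle|\le Cr^{2.08}\log r$ for $i\ne j$. The Gram matrix of the
$F_i$ thus has norm at most $Cr^{2.98}$. By Lemma~\ref{lem:typical}(c), the
contribution is at most $Cr^{2.98}$.
\end{proof}

\section{The rank deficiency at finite resolution}\label{sec:rank}

\subsection{Reduction to the nearly neutral modes}

For $x>0$ define the error in the count,
\begin{equation}\label{eq:N}
 N_d(x)=\dim\cE^{x\epsilon_d}(\Delta_n)-(d-d_0).
\end{equation}
We compare it with a count in which each nearly neutral mode is filtered on its
own. Put
\begin{equation}\label{eq:s}
 s_m(z_i)=\sum_{l=1}^m\Bigl|\frac r{z_i}\Bigr|^{2l}
 =r^2\,\frac{1-(1+t_i/r^2)^{-m}}{t_i},
\end{equation}
and
\[
 N_{d,m}(x)=\#\Bigl\{i\in\cI_0:\frac1{\omega_iO_is_m(z_i)}<x\epsilon_d\Bigr\}
 -\#\{i\in\cI_0:t_i<0\}.
\]
Here $1/(\omega_is_m(z_i))$ is the forecast variance of the scalar filter for mode
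$i$ after $m$ observations.

\begin{proposition}\label{prop:sandwich}
Assume \eqref{eq:prior}, and let $n'=n-\lceil r^{1.95}\rceil$. For fixed
$0<x'<x<x''$, with high probability
\[
 N_{d,n'}(x')\le N_d(x)\le N_{d,n-1}(x'').
\]
The same holds with $\Sigma_n$ in place of $\Delta_n$ in \eqref{eq:N}.
\end{proposition}

\begin{proof}
Since $\|\Delta_n^{-1}-\Sigma_n^{-1}\|\le\tr\Omega=d=o(1/\epsilon_d)$, it suffices
to treat $\Sigma_n$. Then $N_d(x)+d-d_0$ is the number of eigenvalues of the form
$J$ above $\vartheta=1/(x\epsilon_d)$, and $\vartheta$ is of order $r^3$. We work on
the event of Lemma~\ref{lem:typical}. Let $m\in\{n',n-1\}$, so that $m\ge cr^2$.
On $V$ define
\[
 \Gamma_m(\bx)=\sum_{l=1}^m\|\Omega^{1/2}A^{-l}\bx\|^2,\qquad
 \Lambda_m(\bx)=\sum_{i\in\cI_0}\omega_is_m(z_i)|\bv_i^*\bx|^2 .
\]
By Lemma~\ref{lem:typical}(c), the ordered non-zero eigenvalues of $\Lambda_m$ are
the ordered numbers $\omega_iO_is_m(z_i)$, up to factors $1+O(r^{-0.1})$.

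For $z\in\cA$, the terms of $s_m(z)$ change by a bounded factor over
$r/\ell=r^{1.9}$ steps. Hence
\begin{equation}\label{eq:slow}
 s_m(z)\ge cr^{1.9}\max(1,|r/z|^{2m}).
\end{equation}
For distinct $i,j\in\cI_0$ we have $|1-r^2/(\bar z_iz_j)|\ge c/r$. Summing the
geometric series and using \eqref{eq:slow},
\[
 \Bigl|\sum_{l=1}^m\Bigl(\frac{r^2}{\bar z_iz_j}\Bigr)^l\Bigr|
 \le Cr^{-0.9}\sqrt{s_m(z_i)s_m(z_j)} .
\]
Also $|\bu_i^*\Omega\bu_j|\le\sqrt{\omega_i\omega_j}$ and $|\cI_0|\le r^{0.2}$. So
$\Gamma_m(\bx_0)=(1+o(1))\Lambda_m(\bx)$. With Proposition~\ref{prop:rest}, this
gives uniformly on $V$
\begin{equation}\label{eq:compare}
 \Gamma_m(\bx)^{1/2}=(1+o(1))\Lambda_m(\bx)^{1/2}+o_P(r^{3/2})\|\bx\| .
\end{equation}

\smallskip\noindent\textbf{Upper bound.}
Let $\bx\in V$. By \eqref{eq:prior}, \eqref{eq:slow} and
Lemma~\ref{lem:typical}(a,b),
\[
 \|\Delta_0^{-1/2}A^{-n}\bx_0\|^2
 \le\sqrt d\,|\cI_0|\sum_{i\in\cI_0}|r/z_i|^{2n}|\bv_i^*\bx|^2
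 \le Cr^{-0.4}\Lambda_{n-1}(\bx).
\]
By Lemma~\ref{lem:typical}(d), $\|A^{-n}\bx_+\|\le d^2e^{-cr^{0.1}}\|\bx\|$. Thus
\eqref{eq:compare} with $m=n-1$ also holds with $J$ in place of $\Gamma_m$. By the
min--max principle, the number of eigenvalues of $J|_V$ above $\vartheta$ is with
high probability at most
$\#\{i\in\cI_0:\omega_iO_is_{n-1}(z_i)>1/(x''\epsilon_d)\}$. Passing from $V$ to
$\mathbb C^d$ adds at most $|\cI_-|$ such eigenvalues. The upper bound follows on
subtracting $d-d_0=|\cI_-|+\#\{i\in\cI_0:t_i<0\}$.

\smallskip\noindent\textbf{Lower bound.}
Let $\bx\in\mathbb C^d$. For $0\le l\le n$,
\[
 \|A^{-l}\bx_-\|=\Bigl\|\sum_{i\in\cI_-}(z_i/r)^{n-l}P_iA^{-n}\bx\Bigr\|
 \le d^2(1-\ell/r)^{n-l}\,d^{C_0/2}J(\bx)^{1/2}.
\]
Since $(n-n')\ell/r\ge r^{0.05}$, for large $d$ we get
\[
 \sum_{l=0}^{n'}\|A^{-l}\bx_-\|^2\le e^{-r^{0.05}}J(\bx).
\]
Consider the span of the eigenvectors of $J$ with eigenvalue at most $\vartheta$.
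On it $\|\bx_-\|=o(1)\|\bx\|$, so $\bx\mapsto\bx-\bx_-$ maps it injectively into
$V$. Since $\|\Omega\|\le d$, we also have there
\[
 \Gamma_{n'}(\bx-\bx_-)\le(1+o(1))J(\bx)\le(1+o(1))\,\vartheta\,\|\bx-\bx_-\|^2 .
\]
By \eqref{eq:compare} and the min--max principle, the dimension of this span is with
high probability at most
$\dim V-\#\{i\in\cI_0:\omega_iO_is_{n'}(z_i)>1/(x'\epsilon_d)\}$. This is the lower
bound.
\end{proof}

\subsection{The limiting law}

For $0<\tau<\infty$ let $h_\tau(t)=t/(1-e^{-\tau t})$, an increasing bijection from
$\mathbb R$ onto $(0,\infty)$ with $h_\tau(0)=1/\tau$. Let $h_\infty(t)=\max(t,0)$.
In the original units, $\omega^{(d)}$ is distributed as
$\bu^*\Omega\bu/\bar\omega$ with $\bu$ uniform on the unit sphere.

\begin{theorem}\label{thm:main}
Consider the perfect-model, linear, autonomous system \eqref{eq:sys} with a complex
Gaussian propagator, fixed $\sigma>1$, non-random $H\ne0$ and $Q>0$, and a prior
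obeying \eqref{eq:prior}. Let $\sigma^2n/d\to\tau\in(0,\infty]$.
\begin{itemize}
\item[(i)] If $\tau=\infty$, the finite-dimensional laws of
\[
 N_d(x)=\dim\cE^{x\epsilon_d}(\Delta_n)-(d-d_0),\qquad x>0,
\]
converge to those of a Poisson counting process of unit rate.
\item[(ii)] If $\tau<\infty$ and $\omega^{(d)}\Rightarrow\omega$, they converge to
those of $N^+(x)-N^-(x)$, where
\[
 N^+(x)=\#\{t>0:h_\tau(t)<xW\},\qquad N^-(x)=\#\{t<0:h_\tau(t)\ge xW\}.
\]
The counts run over the points $(t,W)$ of a unit rate Poisson process on
$\mathbb R$ with independent marks distributed as $\omega\Xi$, the two factors being
independent. In particular $N^+(x)$ and $N^-(x)$ are independent Poisson variables
with finite means $\EE\bigl(h_\tau^{-1}(xW)\bigr)^\pm$.
\end{itemize}
Both statements also hold for $\Sigma_n$.
\end{theorem}

\begin{proof}
By \eqref{eq:omega}, every subsequence has a further subsequence along which
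$\omega^{(d)}\Rightarrow\omega$, with $\omega>0$ and $\EE\omega=1$. We prove
convergence to $N^+-N^-$ along such a sequence, for any $\tau\in(0,\infty]$.

Let $m\in\{n',n-1\}$, so that $m/r^2\to\tau$. Since $\epsilon_d=1/(\kappa r^3)$,
\[
 N_{d,m}(x)=\#\Bigl\{i\in\cI_0:t_i>0,\ \frac{r^2}{s_m(z_i)}<xW_i\Bigr\}
 -\#\Bigl\{i\in\cI_0:t_i<0,\ \frac{r^2}{s_m(z_i)}\ge xW_i\Bigr\}.
\]
For $t_i>0$ we have $r^2/s_m\ge t_i$. By \eqref{eq:omega} and \eqref{eq:moments},
the indices with $t_i>L$ contribute at most $C\int_L^\infty t^{-3/2}dt$ to the mean
of the first count. For $t_i<0$ we have $|r/z_i|^2\ge e^{|t_i|/r^2}$, and so
$r^2/s_m\le Ce^{-c|t_i|}$. The same two bounds show that $\log^-W_i$ has a bounded
second moment given $z_i$. Hence, for large $L$, the indices with $t_i<-L$
contribute at most $C\int_L^\infty t^{-2}dt$ to the mean of the second count. These
estimates are locally uniform in $x$. They also hold for the limiting counts, which
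therefore have finite means.

On $|t_i|\le L$, formula \eqref{eq:s} gives $r^2/s_m(z_i)-h_\tau(t_i)\to0$
uniformly. For fixed $x$, almost surely no limiting point has $h_\tau(t)=xW$.
Applying Lemma~\ref{lem:poisson} and letting $L\to\infty$, we find that $N_{d,n'}$
and $N_{d,n-1}$ converge jointly to $N^+-N^-$ in finite-dimensional laws. The limit
is almost surely constant near each fixed $x$. Letting $x',x''\to x$ in
Proposition~\ref{prop:sandwich} gives the same limit for $N_d$.

When $\tau=\infty$ we have $N^-=0$, and $N^+$ counts the ratios $t/W$ with $t>0$.
These form a Poisson process of rate $\EE W=1$, whatever the subsequence. This
proves (i).
\end{proof}

The hypothesis in (ii) holds with $\omega=1$ when $\|\Omega\|/\tr\Omega\to0$, and
with $\omega$ exponential for a single scalar observation.

Almost surely $A$ has distinct eigenvalues, none on the unit circle, and no
eigenvector in the kernel of $H$, so $(A,H)$ is observable. For such a system
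$\Sigma_n$ and $\Delta_n$ converge as $n\to\infty$ to limits $\Sigma$ and $\Delta$
that do not depend on $\Delta_0>0$ \cite{CGS,BGACGJ}. Their last $d-d_0$
eigenvalues vanish \cite{GGACJ}.

\begin{corollary}\label{cor:steady}
Consider the system \eqref{eq:sys} with fixed $\sigma>1$ and non-random $H\ne0$,
$Q>0$. For every fixed $p$,
\[
 c_*\,\bar\omega\,d_0\sqrt{d-d_0}\;
 \bigl(\lambda_{d_0}(\Delta),\dots,\lambda_{d_0-p+1}(\Delta)\bigr)
 \Rightarrow(e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_p),
\]
and likewise for $\Sigma$.
\end{corollary}

\begin{proof}
Take $\Delta_0=I/\bar\omega$. Choose $n(d)\ge d^2$ so large that
$\|\Delta_n-\Delta\|+\|\Sigma_n-\Sigma\|\le\epsilon_d/d$ with probability at least
$1-1/d$. Now $\lambda_{d_0-j+1}(\Delta_n)<x\epsilon_d$ if and only if $N_d(x)\ge j$,
so Theorem~\ref{thm:main}(i) applies.
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider the system \eqref{eq:sys} under the assumptions of
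Section~\ref{sec:setup}, including \eqref{eq:prior}. There are non-random thresholds
$\epsilon=\epsilon(d)$ with
\[
 \PP\bigl(\dim\cE^\epsilon(\Delta_n)=d-d_0\bigr)\to1
\]
if and only if $n/d\to\infty$. All such thresholds are $o(\epsilon_d)$.
\end{corollary}

\begin{proof}
If $n/d\to\infty$, then $\PP(N_d(x)=0)\to e^{-x}$ and
$\PP(N_d(x)\ge1)\to1-e^{-x}$. Letting $x\to0$ slowly gives a threshold. Since $N_d$
is non-decreasing, no successful threshold can exceed a fixed positive multiple of
$\epsilon_d$ along a subsequence.

Otherwise, pass to a subsequence on which Theorem~\ref{thm:main}(ii) applies. The
variable $W$ is not constant: it increases strictly with the exponential attached to
any point of the half-plane. Choose $x$ so that both $xW>1/\tau$ and $xW<1/\tau$
have positive probability. Then $N^+(x)$ and $N^-(x)$ have positive means, and their
difference takes both signs with positive probability. By monotonicity, a threshold
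on either side of $x\epsilon_d$ fails with probability bounded away from zero.
\end{proof}

\section{Discussion}\label{sec:disc}

For a complex Gaussian propagator, the spectrum of the error covariance near its
rank boundary is generated by the eigenvalues within $O(1/d)$ of the unit circle.
Each of them behaves as a scalar filter whose variance is divided by its squared
condition number inside the retained subspace. For this ensemble the two quantities
left unspecified in the rank theorem of \cite{GGACJ} thus acquire definite scales,
$d^{-3/2}/\bar\omega$ for the threshold and $d$ for the time. Because the condition
numbers fluctuate, at times of order $d$ a stable mode can still carry more variance
than an unstable one.

The proof uses the complex Gaussian structure throughout. Such a system is a real
system of dimension $2d$ in which every covariance eigenvalue is doubled, but real
matrices with independent entries are not covered. We expect the same exponent
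there, with the Poisson points occurring in pairs, and have not proved it.
Non-Gaussian entries, times $n=o(d)$, and the passage from the Poisson regime to the
bulk of the covariance spectrum also remain open.

\appendix
\section{The mean condition number on the boundary}\label{sec:app}

This calculation concerns the Ginibre ensemble alone and does not use the results
above. Let $s=|z|^2$, let $\chi$ be a radial indicator function, and let $q_j$ be its
mean when $|z'|^2$ has the Gamma law of shape $j+1$. The joint density of the
eigenvalues gives
\[
 \pi\rho(z)\,\EE^z\prod_i\Bigl(1+\frac{\chi(z_i)}{|z_i-z|^2}\Bigr)=a_{d-1},\qquad
 a_j=\frac{e^{-s}}{j!}\,\EE_j\prod_{i=1}^j\bigl(|z_i-z|^2+\chi(z_i)\bigr),
\]
where $\EE_j$ refers to the ensemble of size $j$. By Andr\'eief's identity in the
basis of normalized monomials, the last expectation is a tridiagonal determinant, as
in \cite{CM}. Its diagonal entries are $i+1+s+q_i$ for $0\le i<j$, and the product
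of the entries $(i,i+1)$ and $(i+1,i)$ is $s(i+1)$. With $u_j=a_j-a_{j-1}$ this
yields
\begin{equation}\label{eq:rec}
 (j+1)u_{j+1}=su_j+q_ja_j,\qquad a_0=u_0=e^{-s}.
\end{equation}
Let $\pi_j=e^{-s}s^j/j!$ and $p_j=\pi_0+\dots+\pi_j$. For $\chi\equiv1$ the solution
is $a_j=p_0+\dots+p_j$. Integrating $a_{d-1}$ over $s>0$, and using
\eqref{eq:product} for the whole of $G$, recovers the known identity
$\EE\sum\|P_i\|^2=d(d+1)/2$.

\begin{lemma}\label{lem:mean}
The constant $c_*$ exists and lies in $(0,\infty)$. For $|z|=r-\ell$ we have
$\EE^zO\sim c_*(\sigma^2-1)r$.
\end{lemma}

\begin{proof}
Here $\chi$ is the indicator of $|z'|^2\ge s$, so $q_j=p_j$. Since
$\pi\rho(z)\to1$, we must show that $a_{d-1}\sim c_*(d-s)/\sqrt s$.

\smallskip\noindent\textbf{Step 1: the window $j=s+O(\sqrt s)$.}
Dividing \eqref{eq:rec} by $(j+1)\pi_{j+1}=s\pi_j$ and summing twice gives
\begin{equation}\label{eq:volterra}
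 \frac{u_j}{\pi_j}=1+\sum_{i<j}\gamma_i\frac{a_i}{p_i},\qquad
 \frac{a_j}{p_j}=1+\sum_{i<j}\Bigl(1-\frac{p_i}{p_j}\Bigr)\gamma_i\frac{a_i}{p_i},
 \qquad\gamma_i=\frac{p_i^2}{s\pi_i}.
\end{equation}
Fix $y$ and put $j(y)=\lfloor s+y\sqrt s\rfloor$. The ratio $p_i/\pi_i$ increases
with $i$, so the local limit theorem bounds it by $C_y\sqrt s$ for $i\le j(y)$.
Chebyshev's inequality then gives $\sqrt s\,\gamma_i\le C_y/(1+(i-s)^2/s)$ in this
range. Also $\sqrt s\,\gamma_{j(y')}\to\Phi(y')^2/\Phi'(y')$ for each $y'$. The $p$th
term of the Neumann series of the second equation in \eqref{eq:volterra} is
therefore at most $C_y^p/p!$, and it converges by dominated convergence. Hence
$a_{j(y)}\to\psi(y)$, where
\[
 \psi(y)=\Phi(y)+\int_{-\infty}^y\bigl(\Phi(y)-\Phi(y')\bigr)
 \frac{\Phi(y')}{\Phi'(y')}\,\psi(y')\,dy' ,
\]
and $\psi\ge\Phi$ with $\psi/\Phi\to1$ at $-\infty$. Differentiation gives
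\begin{equation}\label{eq:psi}
 \psi'(y)=\Phi'(y)\Bigl(1+\int_{-\infty}^y\frac{\Phi\psi}{\Phi'}\Bigr),
\end{equation}
so the first equation in \eqref{eq:volterra} shows that
$\sqrt s\,u_{j(y)}\to\psi'(y)$. Differentiating again gives the equation of
Definition~\ref{def:c}. A second solution is $\psi\int_0^y\Phi'/\psi^2$, whose ratio
to $\Phi$ is unbounded at $-\infty$, so that definition determines $\psi$ uniquely.

\smallskip\noindent\textbf{Step 2: beyond the window.}
For $j\ge s$ put $k_j=j+1-s$, $\eta_j=\sqrt s\,a_j/k_j$ and $\xi_j=a_j-k_ju_j$. From
\eqref{eq:rec},
\[
 \xi_{j+1}=\frac s{j+1}\,\xi_j+\frac{k_j}{j+1}(1-p_j)a_j,\qquad
 \eta_{j+1}-\eta_j=-\frac{\sqrt s\,\xi_{j+1}}{k_j(k_j+1)} .
\]
The sum $\sum_{j\ge s}k_j^2(1-p_j)$ is at most the third absolute central moment of a
Poisson variable of mean $s$. It is thus at most $C_1s^{3/2}$, with $C_1$ absolute.
For $y\ge1$ let $\bar\eta$ and $\bar\xi$ be the maxima of $\eta_j$ and $|\xi_j|$ over
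$j(y)\le j<d$. In this range
\[
 \bar\xi\le|\xi_{j(y)}|+C_1\bar\eta,\qquad |\eta_j-\eta_{j(y)}|\le\bar\xi/y .
\]
Take first $y_0=2C_1+1$. By Step 1, $\eta_{j(y_0)}$ and $\xi_{j(y_0)}$ are bounded, so
the two inequalities give $\bar\xi\le C$. For every fixed $y\ge y_0$ we then have
$|\eta_{d-1}-\eta_{j(y)}|\le C/y$, with the same $C$, while
$\eta_{j(y)}\to\psi(y)/y$. It follows that $\eta_{d-1}$ and $\psi(y)/y$ converge to a
common finite limit $c_*$, and that $|\psi(y)-c_*y|\le C$ for $y\ge y_0$.

Finally, $\psi\ge\Phi$ and \eqref{eq:psi} give $\psi'(y)\ge c/y$ for large $y$. So
$\psi$ is unbounded, which forces $c_*>0$.
\end{proof}

\end{document}
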